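# SMOOTHED COMPLEXITY OF THE BOUNDED LCP WITH A $P_*(\kappa)$-PLUS-LOW-RANK MATRIX

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C33, 90C31, 68Q25.

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ such that

$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge 0. \tag{1.1}$$

For $\kappa\ge0$, the class $P_*(\kappa)$ of Kojima et al. [12] consists of the matrices for which

$$(1+4\kappa)\sum_{i:\,x_i[Mx]_i>0}x_i[Mx]_i+\sum_{i:\,x_i[Mx]_i<0}x_i[Mx]_i\ \ge 0,\qquad \forall x\in\mathbb R^n. \tag{1.2}$$

The value $\kappa=0$ gives the monotone LCP, which includes linear and convex quadratic programming. The union $P_*$ of these classes is the class of sufficient matrices [22].

Ji and Potra [9] carried infeasible-interior-point methods from monotone matrices to $P_*(\kappa)$. They obtained a bound of $O((1+\kappa)^2nL)$ iterations from large starting points, where $L$ is the length of the data. Their iterates satisfy $s=Mx+q+tr^0$, with a complementarity gap proportional to the parameter $t$. The dependence on $\kappa$ has since been lowered to $\sqrt{1+\kappa}$ by Ma, Végh and Vladu [14], and E.-Nagy and Végh [7] have replaced $\kappa$ by its best value under diagonal scaling.

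These guarantees end at the boundary of $P_*$, and a modification of rank one is enough to cross that boundary. In the worst case no extension to low-rank modifications should be expected. Quadratic programming with a single negative eigenvalue is NP-hard [17], and bimatrix games of constant rank are PPAD-hard [15]. For a fixed number of negative eigenvalues, Vavasis [23] gives an approximation scheme for quadratic programming.

Lemke's method [13] follows the same kind of parametric system as [9], with gap zero, and it is defined for every matrix. However, it can take exponentially many pivots on $P$-matrices [16] and even on positive definite matrices [8]. Its probabilistic analysis goes back to Smale [19], who considered Gaussian linear programs. Adler and Megiddo [1] and Todd [21] proved quadratic bounds for a lexicographic variant under sign-invariant distributions.

Spielman and Teng [20] introduced smoothed analysis, in which arbitrary data are slightly perturbed, and applied it to the shadow simplex method. For linear programming, perturbations of the right-hand side were exploited by Kelner and Spielman [11] and by Bach et al. [3]. Kelner and Nikolova [10] proved a smoothed bound for low-rank quasi-concave minimization over integral polytopes, with the low-rank subspace perturbed. Some structural assumption is needed, because general bimatrix games have no smoothed polynomial algorithm unless PPAD is contained in RP [4].

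In this paper we show that, within a bounded region, noise in $q$ alone extends polynomial complexity from $P_*(\kappa)$ to all its modifications of fixed rank. We assume that

$$M=M_0+UV^T,\quad M_0\in P_*(\kappa),\quad U,V\in\mathbb R^{n\times k},\quad U^TU=I,\quad \max\{\|M_0\|,\|V\|\}\le\nu, \tag{1.3}$$

with $\nu>0$, and that

$$q=\bar q+\sigma g, \tag{1.4}$$

where $\bar q$ is arbitrary, $\sigma>0$, and $g$ is a standard normal vector. The matrix is not perturbed. For a radius $R>0$ put

$$\omega=1+\frac{\|\bar q\|_\infty+\nu R}{\sigma},\qquad \Phi=\Big(63\,(k+1)^{3/4}\sqrt{1+\kappa}\;n^{5/2}\,\omega^{3/2}\Big)^{k+1}. \tag{1.5}$$

We prove the following results.

* The expected number of pivots of Lemke's method that end at a point with $\|x\|_\infty\le R$ is at most $\Phi$ (Theorem 3.2). We also bound the entire run when $M$ is strictly copositive, and when $k=0$ and a solution of bounded norm exists.
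* Given the decomposition (1.3), all solutions of (1.1) with $\|x\|_\infty\le R$ can be listed exactly in an expected number $\Phi^{O(1)}$ of real arithmetic operations (Theorem 4.3). For this task the exponent must grow linearly with $k$ (Proposition 4.5).

Every nonzero matrix satisfies (1.3) with $\kappa=0$, $\nu=2\|M\|$, and $k$ equal to the number of negative eigenvalues of $S=(M+M^T)/2$. Indeed, one takes the corresponding eigenvectors as the columns of $U$ and sets $V=SU$. For a fixed number of negative eigenvalues the bounds therefore involve no $\kappa$ at all. In particular, a nonconvex quadratic function of this kind can be globally minimized over a box in smoothed polynomial time.

Both results rest on Theorem 2.5. It bounds the expected number of linear pieces of a box-constrained $P_*(\kappa)$ problem depending on $d$ parameters, by a quantity that is polynomial for fixed $d$. The number of pieces governs the cost of multiparametric algorithms, and in the worst case it is exponential already for $d=1$ (see [5]). We have not found such a bound in the literature.

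Several ingredients are borrowed. Writing an expected pivot count as a sum of Gaussian measures of polyhedra is Smale's approach [19]. Treating a low-rank term as a set of parameters is a device used in [23] and [2]. Our contribution is to bound the nonprincipal minors in this sum by principal minors, and to show that the resulting terms are integrals over disjoint sets. All our statements concern the perturbed problem, and we make no claim about the worst-case complexity of the $P_*$-matrix LCP.

Index sets are written in script letters. We denote by $M[\mathcal I,\mathcal J]$ the submatrix with rows $\mathcal I$ and columns $\mathcal J$, and we abbreviate $M[\mathcal K,\mathcal K]$ to $M[\mathcal K]$. An empty determinant equals 1. The vector of ones is $e$, and the unit vectors are $e_i$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the spectral norm, and $\|\psi\|_{L^1}$ is the integral of $|\psi|$ over $\mathbb R^n$.

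## 2. THE PARAMETRIC PROBLEM

In this section $M$ itself belongs to $P_*(\kappa)$, and $\|M\|\le\nu$. We shall often use the following consequence of (1.2):

$$x_i[Mx]_i\le0\ \text{ for all } i\quad\Longrightarrow\quad x_i[Mx]_i=0\ \text{ for all } i. \tag{2.1}$$

It is convenient to build the bound $R$ into the problem. Let

$$\Gamma_1=\{0\}\times[0,\infty),\qquad \Gamma_2=[0,R]\times\{0\},\qquad \Gamma_3=\{R\}\times(-\infty,0],$$

and let $\Gamma$ be their union. The points $(0,0)$ and $(R,0)$ are the *corners* of $\Gamma$. The *box problem* is

$$s=Mx+q,\qquad (x_i,s_i)\in\Gamma,\quad i=1,\dots,n. \tag{2.2}$$

Its solutions with $s\ge0$ are exactly the solutions of (1.1) with $\|x\|_\infty\le R$.

A *pattern* $\pi$ on an index set assigns a value $\pi_i\in\{1,2,3\}$ to each of its elements. The *basic set* of $\pi$ is $\{i:\pi_i=2\}$. Let $A\in\mathbb R^{n\times d}$, $d\ge1$, have columns $a^1,\dots,a^d$. To each pattern $\pi$ on $\{1,\dots,n\}$ we associate the *cell*

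$$\mathcal C_\pi=\big\{(x,y):\ y\in[0,1]^d,\ \ (x_i,[Mx+q+Ay]_i)\in\Gamma_{\pi_i}\ \text{ for all } i\big\}. \tag{2.3}$$

Each cell is a polytope. We want to estimate the number $N$ of patterns whose cell is nonempty. The estimate will involve the constants

$$h=\frac{\sqrt d}{\sigma},\qquad \theta=1+2\sqrt{(1+4\kappa)\nu Rh},\qquad \Lambda=\tfrac12\sqrt{1+4\kappa}. \tag{2.4}$$

The first lemma is a determinantal form of the estimate that controls Newton directions in [12, Lemma 3.4], [9, Corollary 2.2] and [14, Theorem 1.1].

**LEMMA 2.1.** *The principal minors of $M$ are nonnegative. Moreover, let $\mathcal K,\mathcal I,\mathcal J$ be disjoint sets with $|\mathcal I|=|\mathcal J|=p$, and let $\lambda_i>0$ for $i\in\mathcal I\cup\mathcal J$. Then*

$$\big|\det M[\mathcal K\cup\mathcal I,\mathcal K\cup\mathcal J]\big|\prod_{i\in\mathcal I\cup\mathcal J}\lambda_i^{1/2}\ \le\ \Lambda^p\sum_{\mathcal T\subset\mathcal I\cup\mathcal J}\det M[\mathcal K\cup\mathcal T]\prod_{i\in\mathcal T}\lambda_i. \tag{2.5}$$

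*Proof.* The left-hand side of (1.2) is nondecreasing in each of the products $x_i[Mx]_i$. Hence $M+\delta I\in P_*(\kappa)$ for $\delta>0$. By (2.1), every principal submatrix of $M+\delta I$ is nonsingular. Its determinant is positive for large $\delta$, and therefore for all $\delta>0$. This proves the first assertion.

By continuity we may now assume that all principal minors of $M$ are positive. Since $DMD\in P_*(\kappa)$ for every positive diagonal $D$, we may also assume that all $\lambda_i=1$. The case $p=0$ is trivial, so let $p\ge1$.

Let $C$ be the Schur complement of $M[\mathcal K]$ in $M[\mathcal K\cup\mathcal I\cup\mathcal J]$. Applying (1.2) to vectors that vanish outside $\mathcal K\cup\mathcal I\cup\mathcal J$ and satisfy $[Mx]_{\mathcal K}=0$, we see that $C\in P_*(\kappa)$. After division by $\det M[\mathcal K]$, inequality (2.5) becomes

$$|\det C[\mathcal I,\mathcal J]|\le\Lambda^p\det(I+C).$$

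Put $H=(I+C)^{-1}$. Jacobi's formula for the minors of an inverse gives

$$|\det C[\mathcal I,\mathcal J]|=\det(I+C)\,|\det H[\mathcal I,\mathcal J]|.$$

It thus suffices to show that $\|H[\mathcal I,\mathcal J]\|\le\Lambda$.

Let $a$ be supported on $\mathcal J$, and set $u=Ha$ and $v=Cu=a-u$. Then $u_iv_i=-u_i^2$ for $i\in\mathcal I$, and $u_jv_j\le a_j^2/4$ for $j\in\mathcal J$. Inequality (1.2) for $C$ yields $\|u_{\mathcal I}\|^2\le(1+4\kappa)\|a\|^2/4$. □

The next lemma expresses the fact that complementary cones do not overlap, which is classical for $P$-matrices [18]. Integrals over sets of pairs $(x,s)$ are always taken with respect to the coordinates that are not held constant.

**LEMMA 2.2.** *Let $\mathcal G$ and $\mathcal T$ be disjoint index sets, and fix the values $x_i$ for $i\notin\mathcal G\cup\mathcal T$. For a pattern $\pi$ on $\mathcal G$ with basic set $\mathcal K(\pi)$, let $\Omega_\pi$ be the set of pairs $(x,s)$ that have these fixed values and satisfy*

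$$s_{\mathcal T}=0,\qquad (x_j,s_j)\in\Gamma_{\pi_j}\ \text{ for } j\in\mathcal G.$$

*Then, for every integrable $\psi$,*

$$\sum_\pi\det M[\mathcal K(\pi)\cup\mathcal T]\int_{\Omega_\pi}|\psi(s-Mx)|\ \le\ \|\psi\|_{L^1}. \tag{2.6}$$

*Proof.* Removing the corners from the sets $\Gamma_{\pi_j}$ does not change the integrals, so we remove them. The $n$ free coordinates on $\Omega_\pi$ are $x_i$ for $i\in\mathcal K(\pi)\cup\mathcal T$ and $s_i$ for the other indices. In these coordinates the affine map $(x,s)\mapsto s-Mx$ has determinant $\pm\det M[\mathcal K(\pi)\cup\mathcal T]$. Each term of (2.6) is therefore the integral of $|\psi|$ over the image of $\Omega_\pi$.

It remains to show that these images are disjoint. Suppose that points from two different sets $\Omega_\pi$ have the same image. Their difference $(u,v)$ satisfies $v=Mu$. We have $u_iv_i=0$ for $i\notin\mathcal G$ and $u_jv_j\le0$ for $j\in\mathcal G$. The last inequality is strict wherever the two patterns differ. This contradicts (2.1). □

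**LEMMA 2.3.** *Let $\varphi$ be a normal density on $\mathbb R^n$ with covariance $\sigma^2I$, and let $v^1,\dots,v^r$ be nonzero vectors, $r\le2d$. There is a function $\psi$ such that*

$$\varphi(z)\le\int_{\mathbb R^r}\Big|\psi\Big(z+\sum_{l=1}^r\tau_lv^l\Big)\Big|\,d\tau\quad\text{for all } z,\qquad\quad \|\psi\|_{L^1}\le h^r\prod_{l=1}^r\|v^l\|.$$

*Proof.* For $r=0$ take $\psi=\varphi$. Otherwise take $\psi=2^{-r}\partial_{v^1}\cdots\partial_{v^r}\varphi$. A smooth function $f$ that vanishes at infinity satisfies

$$|f(z)|\le\tfrac12\int_{\mathbb R}|\partial_vf(z+\tau v)|\,d\tau\qquad\text{for } v\ne0.$$

Using this $r$ times gives the first inequality.

For the second, write $\varphi$ as the convolution of $r$ normal densities with covariance $(\sigma^2/r)I$, and let one derivative act on each factor. The derivative of a factor in the direction $v$ has $L^1$-norm $\|v\|\sqrt{2r/\pi}/\sigma\le2h\|v\|$. The $L^1$-norm is submultiplicative under convolution, and the claim follows. □

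Combining the three lemmas gives the central estimate.

**LEMMA 2.4.** *Let $|\mathcal I|=|\mathcal J|=m\le d$. Put $\mathcal I'=\mathcal I\setminus\mathcal J$ and $\mathcal J'=\mathcal J\setminus\mathcal I$, and let $\mathcal G$ be the complement of $\mathcal I\cup\mathcal J$. Fix $x_{\mathcal I}$. For a pattern $\pi$ on $\mathcal G$, let $\mathcal Z_\pi$ be the set of pairs $(x,s)$ with this $x_{\mathcal I}$ such that*

$$s_{\mathcal I\cup\mathcal J}=0,\qquad x_j\in[0,R]\ \text{ for } j\in\mathcal J',\qquad (x_j,s_j)\in\Gamma_{\pi_j}\ \text{ for } j\in\mathcal G.$$

*Then every normal density $\varphi$ with covariance $\sigma^2I$ satisfies*

$$\sum_\pi\big|\det M[\mathcal K(\pi)\cup\mathcal I',\mathcal K(\pi)\cup\mathcal J']\big|\int_{\mathcal Z_\pi}\varphi(s-Mx)\ \le\ (h\theta)^m. \tag{2.7}$$

*Proof.* We first show that, for every $\mathcal T\subset\mathcal I'\cup\mathcal J'$,

$$\sum_\pi\det M[\mathcal K(\pi)\cup\mathcal T]\int_{\mathcal Z_\pi}\varphi(s-Mx)\ \le\ h^m\,\nu^{|\mathcal I'\cap\mathcal T|}\,(Rh)^{|\mathcal J'\setminus\mathcal T|}. \tag{2.8}$$

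If $Me_i=0$ for some $i\in\mathcal T$, the left-hand side vanishes. Otherwise we apply Lemma 2.3 with the directions

$$-Me_i\quad(i\in\mathcal I'\cap\mathcal T),\qquad\qquad e_i\quad\big(i\in(\mathcal I\cup\mathcal J')\setminus\mathcal T\big).$$

There are $r=m+|\mathcal J'\setminus\mathcal T|\le2d$ of them. Integration along a direction of the first kind lets $x_i$ range over $\mathbb R$. Integration along a direction of the second kind lets $s_i$ range over $\mathbb R$. We also enlarge the range of $x_j$, $j\in\mathcal J'\cap\mathcal T$, to $\mathbb R$.

Now hold the variables $x_j$, $j\in\mathcal J'\setminus\mathcal T$, fixed. The remaining domain of integration is exactly the set $\Omega_\pi$ of Lemma 2.2, and the function $\psi$ does not depend on $\pi$. The sum over $\pi$ is therefore at most

$$\|\psi\|_{L^1}\le h^r\nu^{|\mathcal I'\cap\mathcal T|}.$$

Integrating each fixed variable over $[0,R]$ gives (2.8).

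Let $p=|\mathcal I'|=|\mathcal J'|$. We apply Lemma 2.1 to $\mathcal K(\pi),\mathcal I',\mathcal J'$, with $\lambda_i=1/\nu$ on $\mathcal I'$ and $\lambda_j=Rh$ on $\mathcal J'$. By (2.8), the left-hand side of (2.7) is at most

$$h^m\Lambda^p\prod_{i\in\mathcal I'}\frac{1+\lambda_i\nu}{\sqrt{\lambda_i}}\prod_{j\in\mathcal J'}\frac{Rh+\lambda_j}{\sqrt{\lambda_j}}\ =\ h^m\Big(4\Lambda\sqrt{\nu Rh}\Big)^p\ \le\ (h\theta)^m.\qquad\square$$

**THEOREM 2.5.** *Let $M\in P_*(\kappa)$ with $\|M\|\le\nu$, and let $q$ be given by (1.4). For every $\bar q$, the number $N$ of patterns with a nonempty cell (2.3) satisfies*

$$\mathbb E\,N\ \le\ 2^d\prod_{l=1}^d\big(1+2nh\theta\,\|a^l\|_1\big), \tag{2.9}$$

*where $h$ and $\theta$ are defined by (2.4).*

*Proof.* For a point $(x,y)$ of a cell, write $s=Mx+q+Ay$ and set

$$\mathcal F=\{l:0<y_l<1\},\qquad \mathcal B=\{j:0<x_j<R\},\qquad \mathcal I=\{i:(x_i,s_i)\text{ is a corner}\}.$$

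The equations $s_{\mathcal B\cup\mathcal I}=0$ form a linear system in $(x_{\mathcal B},y_{\mathcal F})$ with matrix

$$G=\big(M[\mathcal B\cup\mathcal I,\mathcal B],\ A[\mathcal B\cup\mathcal I,\mathcal F]\big).$$

Its right-hand side is $-q_{\mathcal B\cup\mathcal I}$ plus one of finitely many constant vectors. If the rows of $G$ are dependent, solvability confines $q$ to a null set. Hence, almost surely, $G$ has independent rows at every point of every cell.

Choose an extreme point in each nonempty cell. At such a point the columns of $G$ are independent, since otherwise a small move in either direction along a null vector would stay in the cell. Thus $G$ is nonsingular, and $|\mathcal I|=|\mathcal F|=:m$.

To this point we attach a *label*. It consists of $\mathcal F$, the values $y_l\in\{0,1\}$ for $l\notin\mathcal F$, the set $\mathcal I$, the values $x_{\mathcal I}\in\{0,R\}^m$, and the pattern on the complement of $\mathcal I$. A corner lies in two of the sets $\Gamma_1,\Gamma_2,\Gamma_3$, so a label accounts for at most $2^m$ patterns.

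A label can occur only if $q=s-Mx-Ay$ for some $(x,s,y)$ compatible with it. The free coordinates are $x_{\mathcal B}$, $y_{\mathcal F}$ and $s_j$ for $j\notin\mathcal B\cup\mathcal I$. There are $n$ of them, and the determinant of the map is $\pm\det G$. If $\varphi$ is the density of $q$, the label therefore occurs with probability at most

$$|\det G|\int\varphi(s-Mx-Ay). \tag{2.10}$$

Laplace expansion along the last $m$ columns gives

$$|\det G|\le\sum_{\mathcal J\subset\mathcal B\cup\mathcal I,\ |\mathcal J|=m}|\det A[\mathcal J,\mathcal F]|\;\big|\det M[(\mathcal B\cup\mathcal I)\setminus\mathcal J,\mathcal B]\big|.$$

Fix every part of the label except the pattern, and sum (2.10) over the patterns. A given set $\mathcal J$ appears for those patterns whose basic set $\mathcal B$ contains $\mathcal J'=\mathcal J\setminus\mathcal I$. These correspond to the patterns on the complement of $\mathcal I\cup\mathcal J$, with basic set $\mathcal K=\mathcal B\setminus\mathcal J'$. The minor of $M$ then has rows $\mathcal K\cup(\mathcal I\setminus\mathcal J)$ and columns $\mathcal K\cup\mathcal J'$.

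For each $y_{\mathcal F}\in[0,1]^m$ we apply Lemma 2.4 to the density $\varphi(\cdot-Ay)$. It follows that the sum is at most

$$(h\theta)^m\sum_{|\mathcal J|=m}|\det A[\mathcal J,\mathcal F]|\ \le\ (h\theta)^m\prod_{l\in\mathcal F}\|a^l\|_1.$$

For a given $\mathcal F$ there are $2^{d-m}$ choices of the remaining $y_l$, and at most $(2n)^m$ choices of $(\mathcal I,x_{\mathcal I})$. Consequently

$$\mathbb E\,N\le\sum_{\mathcal F}2^d\,(2nh\theta)^{|\mathcal F|}\prod_{l\in\mathcal F}\|a^l\|_1,$$

which is (2.9). □

## 3. POLYNOMIAL COMPLEXITY OF LEMKE'S METHOD

We return to a matrix of the form (1.3), and recall the standard description of Lemke's method [6, Section 4.4]. For an index set $\mathcal B$ let

$$\mathcal L_{\mathcal B}=\{(x,s,t)\ge0:\ s=Mx+q+te,\ \ s_i=0\ (i\in\mathcal B),\ \ x_i=0\ (i\notin\mathcal B)\}. \tag{3.1}$$

Almost surely the system is nondegenerate, so every nonempty $\mathcal L_{\mathcal B}$ is a segment or a half-line. If $q\ge0$, then $x=0$ is a solution and no pivot is made. Otherwise the method descends $\mathcal L_\emptyset$ to its endpoint. Whenever it arrives at an endpoint with $t>0$, it continues along the unique other set (3.1) with that endpoint.

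Each arrival costs one pivot, and no set $\mathcal B$ is used twice. The method stops either at a solution, where $t=0$, or on a half-line with $\mathcal B\ne\emptyset$.

The second outcome is impossible if $x$ is bounded over all points of the sets (3.1) with $t>0$. Indeed, on such a half-line we would then have $t\to\infty$, and hence eventually $s>0$, contrary to $\mathcal B\neq\emptyset$.

We shall use the event

$$\mathcal E=\{\|q-\bar q\|_\infty\le3\sigma\sqrt n\},\qquad 1-\mathbb P(\mathcal E)\le2n\exp(-9n/2)\le3^{-n}. \tag{3.2}$$

To apply Section 2, we replace $V^Tx$ by an independent parameter $z$. Consider the family of box problems

$$s=M_0x+q+Uz+te,\qquad (x_i,s_i)\in\Gamma,\qquad z\in[-\beta,\beta]^k,\quad t\in[0,\tau], \tag{3.3}$$

where $\beta=\nu R\sqrt n$ and $\tau=3\sqrt n\,\sigma\omega$. For $x\in[0,R]^n$ we have

$$\|V^Tx\|_\infty\le\beta,\qquad\text{and on }\mathcal E\text{ also}\qquad \|q\|_\infty+\|Mx\|_\infty\le\tau. \tag{3.4}$$

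**LEMMA 3.1.** *The expected number of patterns that have a nonempty cell in the family (3.3) is at most $\Phi-1$.*

*Proof.* Rescale the $d=k+1$ parameters to $[0,1]$, and absorb the resulting constant vector in the mean of $q$. The columns of $A$ are then the columns of $2\beta U$ together with $\tau e$. Each has $\ell_1$-norm at most $3n^{3/2}\sigma\omega$. Furthermore,

$$h=\sqrt{k+1}/\sigma,\qquad \theta\le5(k+1)^{1/4}\sqrt{(1+\kappa)\omega}.$$

Put $\chi=(k+1)^{3/4}\sqrt{1+\kappa}\,n^{5/2}\omega^{3/2}\ge1$. Theorem 2.5, applied to $M_0$, gives the bound

$$\big(2(1+30\chi)\big)^{k+1}\le(62\chi)^{k+1}\le(63\chi)^{k+1}-1=\Phi-1.\qquad\square$$

**THEOREM 3.2.** *Assume (1.3) and (1.4), and let $R>0$. The expected number of pivots of Lemke's method that end at a point with $\|x\|_\infty\le R$ is at most $\Phi$.*

*Proof.* Suppose that $\mathcal E$ occurs, and consider such a pivot. It ends at an endpoint $(x,s,t)$ of the set $\mathcal L_{\mathcal B}$ just traversed. At an endpoint either $t=0$ or some $s_i=0$. Hence (3.4) gives $t\le\tau$.

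With $z=V^Tx$, the point $(x,z,t)$ belongs to the cell of (3.3) whose pattern equals 2 on $\mathcal B$ and 1 elsewhere. Different pivots give different sets $\mathcal B$, and thus different patterns. By Lemma 3.1, the event $\mathcal E$ contributes at most $\Phi-1$ to the expectation.

The whole run never has more than $2^n$ pivots. By (3.2), the complement of $\mathcal E$ contributes at most 1. □

Theorem 3.2 covers the entire run whenever the path can be bounded in advance. We give two such cases.

**COROLLARY 3.3.** *Assume (1.3) and (1.4), and suppose that $x^TMx\ge\gamma\|x\|^2$ for all $x\ge0$, with $\gamma>0$. Then Lemke's method almost surely finds a solution. Its expected total number of pivots is at most $\Phi$, evaluated at $R=(\|\bar q\|+3\sigma n)/\gamma$.*

*Proof.* On the sets (3.1) we have $0=x^Ts\ge\gamma\|x\|^2+q^Tx$, so that $\|x\|\le\|q\|/\gamma$. The method therefore ends at a solution. On $\mathcal E$ every pivot ends in $[0,R]^n$. The proof of Theorem 3.2 already counts all pivots made outside $\mathcal E$. □

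For example, let all entries of $M$ lie in $[1,2]$ and let $\bar q=-e$. We may take $\gamma=1$. If $q<0$, a solution normalized to sum 1 is a symmetric equilibrium of the symmetric game with costs $M_{ij}/|q_i|$. For $\sigma\le1$, Lemke's method finds it in an expected number $(2n/\sigma)^{O(k+1)}$ of pivots, where $k$ is the number of negative eigenvalues of $M+M^T$.

In the second case we bound the path by the comparison argument of Ji and Potra [9, Lemma 3.1], specialized to gap zero.

**COROLLARY 3.4.** *Let $M\in P_*(\kappa)$ with $\|M\|\le\nu$, and assume (1.4). For $\rho>0$ let $\mathcal S_\rho$ be the event that (1.1) has a solution with $\|x^*\|_1\le\rho$. Almost surely on $\mathcal S_\rho$, Lemke's method finds a solution. Its total number $K$ of pivots satisfies*

$$\mathbb E\big[K\,\mathbf 1_{\mathcal S_\rho}\big]\le3+4n^2\Big(3\sqrt n+\frac{\|\bar q\|_\infty}{\sigma}\Big)\Big(1+2(1+4\kappa)\sqrt{\nu\rho/\sigma}\Big).$$

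*Proof.* Let $(x,s,t)$ belong to a set (3.1), with $t>0$. Then

$$[x-x^*]_i\,[M(x-x^*)]_i=(x_i-x_i^*)(s_i-s_i^*-t)\le t(x_i^*-x_i).$$

The positive products add up to at most $t\|x^*\|_1$. By (1.2), the sum of all the products is at least $-4\kappa t\|x^*\|_1$. Hence

$$\|x\|_1\le(1+4\kappa)\rho=:R.$$

It follows that the method ends at a solution. By continuity, the same bound holds at its last point.

If $t>\|q\|_\infty$, then $x_i[Mx]_i=-x_i(q_i+t)\le0$ for all $i$. Property (2.1) gives $x=0$ and $s>0$, so the point is not an endpoint. Thus on $\mathcal E$ all endpoints satisfy $t\le\|\bar q\|_\infty+3\sigma\sqrt n$.

We now argue as in Theorem 3.2, using Theorem 2.5 with $d=1$ and $a^1=(\|\bar q\|_\infty+3\sigma\sqrt n)e$. Here $h=1/\sigma$ and $\theta=1+2(1+4\kappa)\sqrt{\nu\rho/\sigma}$, which gives the stated bound. □

## 4. COMPUTATION OF ALL SOLUTIONS

For $k\ge1$ the problem may have many isolated solutions, and Lemke's method finds at most one of them. In this section we list all solutions of the box problem (2.2) for a matrix of the form (1.3).

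We denote by $\mathcal D_\pi$ the cells of the family (3.3) when the range of $t$ is replaced by $[0,\|q\|_\infty]$. Two patterns are *neighbors* if they differ in exactly one index. The following algorithm uses the decomposition (1.3), but it does not need $\kappa$, $\sigma$ or $\bar q$.

**Algorithm 4.1.** *Mark the pattern $(1,\dots,1)$. While there is a marked pattern that has not been processed, do* A1 *through* A3:

A1. *Choose such a pattern $\pi$, and let $\mathcal B$ be its basic set.*

A2. *If $M[\mathcal B]$ is nonsingular, set $x_i=0$ where $\pi_i=1$ and $x_i=R$ where $\pi_i=3$. Determine $x_{\mathcal B}$ from $[Mx+q]_{\mathcal B}=0$, and report $x$ if it solves* (2.2).

A3. *Mark every neighbor $\pi'$ of $\pi$ with $\mathcal D_{\pi'}\ne\emptyset$, and declare $\pi$ processed.*

**LEMMA 4.2.** *Algorithm 4.1 marks exactly the patterns with $\mathcal D_\pi\neq\emptyset$.*

*Proof.* The initial cell contains the point $x=0$, $z=0$, $t=\|q\|_\infty$. Hence only patterns with nonempty cells are marked.

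For fixed $(z,t)$, the solutions of (3.3) are the fixed points of the map that sends $x$ to the projection of $x-s$ onto $[0,R]^n$. By Brouwer's theorem there is at least one.

The difference $(u,v)$ of two solutions satisfies $v=M_0u$ and $u_iv_i\le0$. Hence $u_iv_i=0$ for all $i$, by (2.1). Two points of $\Gamma$ that share a coordinate lie in a common set $\Gamma_j$. It follows that the solution set for fixed $(z,t)$ is convex.

The union of the cells is therefore a compact set that projects onto the parameter box with connected fibers. Such a set is connected. Since the cells are closed and finite in number, any two nonempty cells are joined by a chain of cells in which consecutive members intersect.

Finally, suppose that $\mathcal D_\pi$ and $\mathcal D_{\pi'}$ share a point. We can change $\pi$ into $\pi'$ one index at a time, and every intermediate cell contains that point. Thus step A3 reaches every nonempty cell. □

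**THEOREM 4.3.** *Assume (1.3) and (1.4), and let $R>0$. Almost surely, Algorithm 4.1 reports all solutions of (2.2), and in particular all solutions of (1.1) with $\|x\|_\infty\le R$. The expected number of these solutions is at most $\Phi$. The expected number of real arithmetic operations and comparisons is $\Phi^{O(1)}$, with an absolute constant in the exponent.*

*Proof.* Let $x$ solve (2.2) with pattern $\pi$ and basic set $\mathcal B$. By (3.4), the point $(x,V^Tx,0)$ lies in $\mathcal D_\pi$, so $\pi$ is marked. If $M[\mathcal B]$ is singular, the system $[Mx+q]_{\mathcal B}=0$ of this pattern is solvable only for $q$ in a null set. Almost surely, then, every solution is reported in step A2, and each pattern yields at most one.

On $\mathcal E$ we have $\|q\|_\infty\le\tau$, so each $\mathcal D_\pi$ is contained in the corresponding cell of (3.3). Outside $\mathcal E$ at most $3^n$ patterns are marked. By Lemma 3.1 and (3.2), the expected number of marked patterns is at most $\Phi$.

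Processing one pattern requires one linear system and $2n$ tests for emptiness. A cell with basic set $\mathcal B$ is described by $|\mathcal B|$ equations in $|\mathcal B|+k+1$ unknowns, together with at most $2n+2k+2$ inequalities. Almost surely the equations are either inconsistent or of full row rank.

In the latter case Gaussian elimination leaves a bounded polyhedron in $k+1$ variables. We test it by examining all candidate vertices. Since $k\le n$, this takes $(2n)^{O(k+1)}=\Phi^{O(1)}$ operations. Looking up a mark takes $O(n)$ operations if the patterns are stored in a tree. □

**COROLLARY 4.4.** *Let $Q\neq0$ be a symmetric matrix with $k$ negative eigenvalues, and let $c=\bar c+\sigma g$. Suppose that orthonormal eigenvectors for the negative eigenvalues are given. Then all Karush–Kuhn–Tucker points of*

$$\min\Big\{\tfrac12x^TQx+c^Tx:\ x\in[0,R]^n\Big\},$$

*and hence a global minimizer, can almost surely be computed exactly. The expected number of real operations is*

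$$\Big(2n\Big(1+\frac{\|\bar c\|_\infty+\|Q\|R}{\sigma}\Big)\Big)^{O(k+1)}.$$

*Proof.* The Karush–Kuhn–Tucker conditions are (2.2) with $M=Q$ and $q=c$. Apply Theorem 4.3 with $\kappa=0$ and $\nu=2\|Q\|$, and compare the objective values of the reported points. □

Additional constraints $Bx\ge b$, with $b$ perturbed in the same way, lead to the matrix $\begin{pmatrix}Q&-B^T\\ B&0\end{pmatrix}$. Its symmetric part still has $k$ negative eigenvalues. In that case Theorem 4.3 lists every Karush–Kuhn–Tucker point whose multipliers for the additional constraints can be chosen in $[0,R]$.

Our last result shows that the exponent in Theorem 4.3 has the right order in $k$.

**PROPOSITION 4.5.** *For all positive integers $k$ and $m$ there is an instance of (1.3)–(1.4) with $n=km$, $M_0=I$, $R=1$ and $\omega=O(n^{5/2})$ such that (2.2) has at least $(n/k)^k$ solutions with probability at least $1-3^{-n}$.*

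*Proof.* Take $\sigma=1/(6\sqrt n)$, and let the instance be the direct sum of $k$ blocks of order $m$. Each block has matrix $I-ew^T$, where

$$w_i=(-1)^{i+1}(2m+2),\qquad \bar q_i=2i,\qquad i=1,\dots,m.$$

Then (1.3) holds with $\nu=4m^2$, so that $\omega=O(n^{5/2})$.

Let $\operatorname{pr}$ denote the projection onto $[0,1]$. The solutions of one block are the vectors with $x_i=\operatorname{pr}(\eta-q_i)$, where $\eta=w^Tx$ is a fixed point of

$$f(\eta)=\sum_{i=1}^m w_i\operatorname{pr}(\eta-q_i).$$

Almost surely on $\mathcal E$ we have $|q_i-2i|<1/2$ for all $i$. The intervals $[q_i,q_i+1]$ are then disjoint and contained in $(0,2m+2)$. At the two ends of each interval, $f$ takes the values $0$ and $2m+2$ in some order. Each interval therefore contains a fixed point. This gives at least $m$ solutions per block, and at least $m^k$ in all. □
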